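\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Sequential estimation for an arbitrary system]{Finite sample guarantees for Bayesian sequential estimation of the reliability of an arbitrary system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reliability of a system is estimated, under quadratic loss, from pass-fail tests on components with independent priors $\beta(a_i,b_i)$. The best allocation of $m$ tests solves a dynamic program of exponential size. We construct a polynomial time design which attains the optimal Bayes risk for $m$ tests, within any prescribed factor greater than one and down to any prescribed level $\varepsilon$, using $O(m\log^2(1/\varepsilon))$ tests. The bound holds for every structure function and every $m$. It does not depend on the number of components, and it involves the priors only through a lower bound on $a_i+b_i$. The number of stages is of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$, which is optimal up to a power of the iterated logarithm. For coherent systems, a pilot with logarithmically many successes and failures per component, followed by one batch of $m$ tests, is enough.
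\end{abstract}

\maketitle

\section{Introduction}
When the reliability of a system is estimated from a limited number of component tests, one must decide which component to test next. In the beta-binomial model the optimal rule is given by backward induction. Hardwick and Stout computed it for two populations, compared it with simpler rules \cite{hs96}, and determined the best designs with few stages \cite{hs02}. With $n$ components and $m$ tests the induction runs over $\binom{m+2n}{2n}$ states, so larger systems have been treated asymptotically. Rekab \cite{rekab90,rekab93} studied products of means and series systems. Benkamra, Terbeche and Tlemcani proposed hybrid two-stage schemes for parallel-series systems, in frequentist \cite{btt-freq} and Bayesian \cite{btt} settings, and later considered the second order for a product of proportions \cite{btt15}. These results fix a system of a special form and let $m\to\infty$. They do not say how far a design is from the optimum at a given budget. For instance, the hybrid scheme of \cite{btt} starts with about $m^{1/4}$ tests on every component, and so cannot be run before $m$ reaches about $n^{4/3}$.

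We compare a computable design with the dynamic programming optimum $R_m^*$ at every budget and for every system. Suppose for simplicity that $a_i+b_i\ge1$. This covers the uniform prior, the Jeffreys prior and informative priors for highly reliable components. Put $L=\log_2(1/\varepsilon)$. Our main result, Theorem \ref{th-main}, gives for each fixed $\eta>0$ a design with
\begin{equation*}
\text{risk}\le e^{2\eta}\max\{R_m^*,\varepsilon\},\qquad O(mL^2)\text{ tests},\qquad O(L\log L)\text{ stages}.
\end{equation*}
The constants depend only on $\eta$, and $m$ may be much smaller than $n$. To our knowledge, no guarantee of this kind was available even for parallel-series systems. It fails for the myopic rule and for every design with a bounded number of stages.

Finite budget guarantees for greedy rules usually rest on adaptive submodularity \cite{gk}, on an approximate form of it \cite{fs}, or on a surrogate objective which has it \cite{chen}. Variance reduction lacks this property: in a series system, a success on one component makes tests on the others more valuable. The closest result for general structures is due to Blanc, Lange and Tan \cite{blt}, in the different model where uniform bits are read without noise. They evaluate a Boolean function with error $O(\varepsilon)$ at a cost within a factor $I/\varepsilon^2$ of the optimum, where $I$ is the total influence. Our surrogate is the variance which the system reliability would have if all component variances were inflated by a factor $z>1$; this factor is lowered towards $1$ from stage to stage. The analysis adapts the argument of Schramm and Steif \cite[Theorem 1.8]{ss} on the top degree terms of a polynomial. The new steps are its extension to partial information, the geometric weighting which joins the degrees together, and the schedule for $z$. Appending the optimal design to a greedy run is a standard device \cite{gk}.

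Section \ref{s2} contains the design and the main theorem. In Section \ref{s3} we show that, for coherent systems, the factor $L^2$ can be exchanged for the additive cost of a pilot. Section \ref{s4} gives the lower bounds.

\section{A multistage scheme for an arbitrary system}
\label{s2}
\subsection{Preliminaries}
A system of $n$ components has a structure function $\phi:\{0,1\}^n\to\{0,1\}$, on which we make no assumption. Let $h$ be the multilinear polynomial which agrees with $\phi$ on $\{0,1\}^n$. The system reliability is
\begin{equation*}
p=h(p_1,\dots,p_n),
\end{equation*}
where the component reliabilities $p_i\sim\beta(a_i,b_i)$ are independent. Given these reliabilities, tests are independent, and a test of component $i$ succeeds with probability $p_i$.

A \emph{design} makes a bounded number of tests, each chosen from the earlier outcomes and from independent random numbers. It has $J$ \emph{stages} if the tests come in $J$ batches, the size and composition of each batch being decided before any of its outcomes is seen. Its Bayes risk is the expected posterior variance of $p$. We write $R_m^*$ for the least Bayes risk of a design with at most $m$ tests.

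After any design, the posterior is again a product of beta laws, in which successes have been added to $a_i$ and failures to $b_i$. We call such a law a \emph{state}, and use the following notation in every state:
\begin{equation*}
r_i=a_i+b_i,\qquad \mu_i=\frac{a_i}{r_i},\qquad \sigma_i=\mu_i(1-\mu_i),\qquad v_i=\frac{\sigma_i}{r_i+1}.
\end{equation*}
Thus $p_i$ has mean $\mu_i$ and variance $v_i$, and
\begin{equation}
\label{rv}
r_iv_i=E[p_i(1-p_i)].
\end{equation}
For $S\subset\{1,\dots,n\}$ put $v_S=\prod_{i\in S}v_i$ and $\sigma_S=\prod_{i\in S}\sigma_i$. Define $c_S$ and $w_S$ by
\begin{equation*}
h(x)=\sum_S c_S\prod_{i\in S}(x_i-\mu_i),\qquad w_S=c_S^2v_S .
\end{equation*}
By independence, $\Var p=\sum_{S\ne\emptyset}w_S$. The same expansion, applied to independent Bernoulli variables $X_i$ with means $\mu_i$, gives
\begin{equation}
\label{parseval}
\sum_{S\ne\emptyset}c_S^2\sigma_S=\Var\phi(X)\le\frac14 .
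\end{equation}

Fix $\rho>0$ such that $r_i\ge\rho$ for all $i$ in the prior, and hence in every later state. When a design is run from a given state, $m_i$ denotes its number of tests on component $i$, $\mathcal F'$ is the $\sigma$-field of its history, and primes refer to its final state.

\subsection{Bounds for the inflated variance}
For $1\le z\le1+\rho$, the \emph{inflated variance} of a state is
\begin{equation*}
\Phi(z)=\sum_{S\ne\emptyset}z^{|S|}w_S .
\end{equation*}
It is nondecreasing in $z$, and $\Phi(1)=\Var p$. Since $(1+\rho)v_i\le\sigma_i$, relation (\ref{parseval}) gives $\Phi(1+\rho)\le1$. H\"older's inequality then yields
\begin{equation}
\label{holder}
\Phi\big((1+\rho)^\theta\big)\le\Phi(1)^{1-\theta},\qquad 0\le\theta\le1 .
\end{equation}

An \emph{allocation} is a vector $k$ of $n$ nonnegative integers. To it we attach
\begin{equation*}
t_i=\frac{r_i}{r_i+k_i},\qquad t_S=\prod_{i\in S}t_i,\qquad H(z,k)=\sum_{S\ne\emptyset}z^{|S|}t_Sw_S .
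\end{equation*}
If $e_i$ is the $i$th unit vector, one more unit for component $i$ lowers $H$ by
\begin{equation}
\label{delta}
\Delta_i(z,k)=H(z,k)-H(z,k+e_i)=\frac1{r_i+k_i+1}\sum_{S\ni i}z^{|S|}t_Sw_S .
\end{equation}
In particular $\Delta_i(1,0)=U_i/(r_i(r_i+1))$, where $U_i=E[p_i(1-p_i)(\partial_ih)^2]$ is the quantity which governs the allocation for a parallel system in \cite{btt}.

The first lemma shows that a batch with small $H$ reduces the inflated variance.

\begin{lemma}
\label{lem-batch}
Make $k_i$ tests on each component $i$, where $k$ is fixed. Then
\begin{equation}
\label{exact}
E[\Phi'(z)]=\sum_{S\ne\emptyset}w_S\sum_{\emptyset\ne T\subset S}z^{|T|}t_T\prod_{i\in S\setminus T}(1-t_i).
\end{equation}
Consequently, with $\lambda=1-1/z$,
\begin{equation}
\label{batch}
E[\Phi'(z)]\le(1-\lambda)\Phi(z)+\lambda H(z,k).
\end{equation}
\end{lemma}

\begin{proof}
The pairs $(\mu_i',v_i')$ are independent. By (\ref{rv}), $(r_i+k_i)E[v_i']=r_iv_i$, so $E[v_i']=t_iv_i$. Hence $\mu_i'-\mu_i$ has mean zero and variance $(1-t_i)v_i$. The coefficient
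\begin{equation*}
c_T'=\sum_{S\supset T}c_S\prod_{i\in S\setminus T}(\mu_i'-\mu_i)
\end{equation*}
is a sum of orthogonal terms and is independent of $v_T'$. Therefore
\begin{equation*}
E[w_T']=\sum_{S\supset T}w_St_T\prod_{i\in S\setminus T}(1-t_i),
\end{equation*}
which proves (\ref{exact}). For fixed $S$, the numbers $t_T\prod_{i\in S\setminus T}(1-t_i)$ form a probability law on the subsets $T$ of $S$, with mass $t_S$ at $T=S$. The inner sum in (\ref{exact}) is thus at most
\begin{equation*}
t_Sz^{|S|}+(1-t_S)z^{|S|-1}=z^{|S|}(1-\lambda+\lambda t_S),
\end{equation*}
and (\ref{batch}) follows.
\end{proof}

The second lemma is the main step. If no single unit lowers $H(z,k)$ appreciably, then no sequential design can bring the inflated variance much below $H(z,k)$.

\begin{lemma}
\label{lem-key}
Let $1<z\le1+\rho$ and $\lambda=1-1/z$. For every state, every allocation $k$, and every design with at most $m$ tests run from that state,
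\begin{equation*}
H(z,k)\le E[\Phi'(z)]+\Big(\frac{8m}{\lambda}\,\Phi(z)\max_i\Delta_i(z,k)\Big)^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
A success multiplies the variance of a $\beta(a,b)$ law, with $r=a+b$, by
\begin{equation*}
\frac{a+1}{a}\cdot\frac{r^2}{(r+1)(r+2)}\ge\frac r{r+2},
\end{equation*}
and the same bound holds for a failure. Since $r$ only increases, each test on component $i$ multiplies its variance by at least $1-2/(r_i+2)$. So, for every sequence of outcomes,
\begin{equation}
\label{path}
1-\frac{v_S'}{v_S}\le\sum_{i\in S}\frac{2m_i}{r_i+2}.
\end{equation}

We work in $L^2$ of the joint law of the reliabilities and the history. For $1\le d\le n$ define
\begin{align*}
A_d&=\sum_{|S|=d}t_Sw_S, & g_d&=\sum_{|S|\ge d}c_S\prod_{i\in S}(p_i-\mu_i),\\
u_d&=\sum_{|S|=d}t_Sc_S\prod_{i\in S}(p_i-\mu_i), & \tilde u_d&=\sum_{|S|=d}t_Sc_S\prod_{i\in S}(p_i-\mu_i').
\end{align*}
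Given $\mathcal F'$, the $p_i$ are independent with means $\mu_i'$. Hence $\tilde u_d$ is orthogonal to every multilinear polynomial in $p_1,\dots,p_n$ of degree less than $d$ with bounded $\mathcal F'$-measurable coefficients. We use this fact twice.

First, $u_d-\tilde u_d$ is such a polynomial, so
\begin{equation}
\label{pyth}
\|u_d-\tilde u_d\|^2=\|u_d\|^2-\|\tilde u_d\|^2=\sum_{|S|=d}t_S^2w_S\,E\Big[1-\frac{v_S'}{v_S}\Big].
\end{equation}
In particular $\|\tilde u_d\|^2\le\|u_d\|^2\le A_d$. Secondly, $p-g_d$ is such a polynomial. As $\langle g_d,u_d\rangle=A_d$, we get
\begin{equation*}
\langle p,\tilde u_d\rangle=\langle g_d,\tilde u_d\rangle\ge A_d-\|g_d\|\,\|u_d-\tilde u_d\|.
\end{equation*}
On the other hand, expanding $p$ about the final means gives
\begin{equation*}
\langle p,\tilde u_d\rangle=E\Big[\sum_{|S|=d}c_S'\,t_Sc_S\,v_S'\Big]\le\frac12E\Big[\sum_{|S|=d}w_S'\Big]+\frac12\|\tilde u_d\|^2 .
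\end{equation*}
Together these bounds imply
\begin{equation}
\label{level}
A_d\le E\Big[\sum_{|S|=d}w_S'\Big]+2\|g_d\|\,\|u_d-\tilde u_d\|.
\end{equation}

We now sum over the degrees. A geometric series gives
\begin{equation}
\label{sum1}
\sum_dz^d\|g_d\|^2=\sum_{S\ne\emptyset}w_S\sum_{d=1}^{|S|}z^d\le\frac{\Phi(z)}\lambda .
\end{equation}
For $i\in S$ we have $t_S/(r_i+2)\le t_i/(r_i+2)\le1/(r_i+k_i+1)$. Thus (\ref{path}), (\ref{pyth}) and (\ref{delta}) give
\begin{equation}
\label{sum2}
\sum_dz^d\|u_d-\tilde u_d\|^2\le2\sum_iE[m_i]\,\Delta_i(z,k)\le2m\max_i\Delta_i(z,k).
\end{equation}
Multiply (\ref{level}) by $z^d$ and sum over $d$. The Cauchy--Schwarz inequality, with (\ref{sum1}) and (\ref{sum2}), completes the proof.
\end{proof}

\subsection{Multistage sequential design}
\label{ss-design}
Choose a reference budget $m\ge1$, a tolerance $0<\eta\le1$ and a level $0<\varepsilon\le1/(1+\rho)$. Put
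\begin{equation*}
L=\frac{\log(1/\varepsilon)}{\log(1+\rho)}\ge1,\qquad \alpha=\frac\eta{4L},
\end{equation*}
and, for $j\ge0$,
\begin{equation*}
z_j=1+\rho(1-\alpha)^j,\qquad s_j=\Big\lceil\frac{288\,m}{\eta^2}\cdot\frac{z_j}{z_j-1}\Big\rceil .
\end{equation*}
Let $J$ be the least $j$ with $z_j\le1+\eta/L$.

\begin{description}
\item[Stage $j$, for $0\le j<J$] Compute $H$ from the current state.
\begin{itemize}
\item[(i)] Start from $k=0$. Repeat $s_j$ times: select an index $i$ which minimizes $H(z_j,k+e_i)$, and replace $k$ by $k+e_i$.
\item[(ii)] Make $k_i$ tests on each component $i$ and update the state.
\end{itemize}
\item[Estimate] Report the posterior mean $h(\mu_1,\dots,\mu_n)$ of the final state.
\end{description}

The selections need not be exact. The \emph{error} of a selection $i$ is
\begin{equation*}
H(z_j,k+e_i)-\min_lH(z_j,k+e_l).
\end{equation*}
We allow any randomized selection whose expected error is at most $\varepsilon/s_j$.

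No sum over subsets is needed to run the design. Let $(X_i,Y_i)$ be independent pairs of Bernoulli variables with means $\mu_i$, where $Y_i$ copies $X_i$ with probability $zt_i/(r_i+1)\le1$ and is drawn afresh otherwise. Their covariance is $zt_iv_i$, so
\begin{equation}
\label{pairs}
E[\phi(X)\phi(Y)]=h(\mu_1,\dots,\mu_n)^2+H(z,k).
\end{equation}
Suppose that the system is built from distinct components by nested series and parallel connections. Then $E[\phi(X)]$ and $E[\phi(X)\phi(Y)]$ multiply across a series connection, and their analogues for $1-\phi$ multiply across a parallel one. So $H$ is found exactly in $O(n)$ arithmetic operations.

For any other system, estimate (\ref{pairs}) for each of the $n$ candidates from $N$ simulated pairs $(X,Y)$. Each estimate has variance at most $1/(4N)$. The selection error is at most twice the largest deviation, so its mean is at most $\sqrt{n/N}$, and $N=\lceil ns_j^2/\varepsilon^2\rceil$ suffices. By the bounds below, the total number of operations and of evaluations of $\phi$ is polynomial in $n$, $m$, $1/\varepsilon$, $1/\eta$ and $1/\rho$.

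\subsection{Comparison with the optimal design}
\begin{theorem}
\label{th-main}
For every system, all beta priors with $a_i+b_i\ge\rho$, and every $m\ge1$, the Bayes risk $R$ of the multistage design satisfies
\begin{equation*}
R\le e^{2\eta}\max\{R_m^*,\varepsilon\}.
\end{equation*}
Its number of stages $J$ and its number of tests $M$ are not random, and
\begin{equation*}
J\le1+\frac{4L}\eta\log^+\frac{\rho L}\eta,\qquad M\le\frac{289\,m}{\eta^2}\Big(J+\frac{4L^2}{\eta^2}\Big).
\end{equation*}
In particular, $M\le2312\,mL^2/\eta^4$ when $\rho\le1$.
\end{theorem}

\begin{proof}
Put $\bar R=\max\{R_m^*,\varepsilon\}$. Let $\mathcal F_j$ be the history and $\Phi_j$ the inflated variance after $j$ stages. We prove by induction that
\begin{equation}
\label{induction}
E[\Phi_j(z_j)]\le(1+\eta)\bar Rz_j^L,\qquad 0\le j\le J .
\end{equation}
For $j=0$ this follows from $\Phi_0(z_0)\le1=\varepsilon z_0^L$. Assume it for some $j<J$, and write $z=z_j$, $s=s_j$, $\lambda=1-1/z$ and $A=(1+\eta)\bar Rz^L$.

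For the sake of comparison, continue from $\mathcal F_j$ with the design which is optimal for the prior and the budget $m$. It is run on fresh tests and ignores the earlier outcomes. Its own estimator has mean squared error $R_m^*$, and the posterior mean given all the data does at least as well. Hence $E[\Phi'(1)]\le\bar R$. Writing $z=(1+\rho)^\theta$, we obtain from (\ref{holder}) and Jensen's inequality
\begin{equation}
\label{competitor}
E[\Phi'(z)]\le\bar R^{1-\theta}\le\bar R\,\varepsilon^{-\theta}=\bar Rz^L=\frac A{1+\eta}.
\end{equation}

Let $0=k^0,k^1,\dots,k^s$ be the allocations built in stage $j$, and let $\Xi$ be the sum of the selection errors, so that $E[\Xi]\le\varepsilon\le A$. Since $H(z,0)=\Phi_j(z)$ and $H\ge0$, telescoping gives
\begin{equation*}
\sum_{l=0}^{s-1}\max_i\Delta_i(z,k^l)\le\Phi_j(z)+\Xi .
\end{equation*}
Some term on the left is therefore at most $(\Phi_j(z)+\Xi)/s$. Lemma \ref{lem-key} holds for all allocations in the current state, so it applies to the corresponding $k^l$. We have $H(z,k^s)\le H(z,k^l)$ and $8m/(\lambda s)\le\eta^2/36$. Thus
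\begin{align*}
H(z,k^s)&\le E[\Phi'(z)\mid\mathcal F_j]+\frac\eta6\sqrt{\Phi_j(z)(\Phi_j(z)+\Xi)}\\
&\le E[\Phi'(z)\mid\mathcal F_j]+\frac\eta6\Big(\Phi_j(z)+\frac\Xi2\Big).
\end{align*}
Take expectations, and use (\ref{competitor}) and the induction hypothesis:
\begin{equation*}
E[H(z,k^s)]\le A\Big(\frac1{1+\eta}+\frac\eta4\Big)\le A\Big(1-\frac\eta4\Big).
\end{equation*}
Apply (\ref{batch}) conditionally on $\mathcal F_j$ and $k^s$. With Bernoulli's inequality, this gives
\begin{equation*}
E[\Phi_{j+1}(z_{j+1})]\le E[\Phi_{j+1}(z)]\le A\Big(1-\frac{\lambda\eta}4\Big)\le A(1-\alpha\lambda)^L .
\end{equation*}
Since $z_{j+1}=z(1-\alpha\lambda)$, the induction is complete. It follows that
\begin{equation*}
R=E[\Phi_J(1)]\le(1+\eta)\bar R\,(1+\eta/L)^L\le e^{2\eta}\bar R .
\end{equation*}

The bound on $J$ follows from $z_j-1\le\rho e^{-\alpha j}$. For $j<J$, the numbers $1/(z_j-1)$ form a geometric progression with ratio $1/(1-\alpha)$ and are less than $L/\eta$. Their sum is at most $L/(\eta\alpha)=4L^2/\eta^2$. As $s_j\le289\,m\eta^{-2}(1+1/(z_j-1))$, the bound on $M$ follows. If $\rho\le1$, the inequality $\log x\le x-1$ gives $J\le4L^2/\eta^2$, which proves the last assertion.
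\end{proof}

\begin{remark}
The design can be stopped early. Take $\rho=\eta=1$ and stop as soon as $z_j\le2^\theta$, where $1/L\le\theta<1$. The proof of (\ref{induction}) shows that the risk is then at most $2\varepsilon^{-\theta}\max\{R_m^*,\varepsilon\}$, and only $O(mL/\theta)$ tests have been made.
\end{remark}

\section{A sharper bound for a coherent system}
\label{s3}
\subsection{Preliminaries}
In this section $\phi$ is nondecreasing in each variable, as it is for any coherent system. Then $0\le\partial_ih\le1$ on $[0,1]^n$, and $c_{\{i\}}$ is the Birnbaum importance of component $i$ at the current means.

We use Bonami's inequality \cite{bonami}, cf.\ \cite[Chapter 9]{od}. If $f(\xi)=\sum_T\hat f(T)\prod_{j\in T}\xi_j$ is a real function of finitely many independent uniform signs, then
\begin{equation*}
\sum_T\tau^{|T|}\hat f(T)^2\le\|f\|_{1+\tau}^2,\qquad 0\le\tau\le1 .
\end{equation*}
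Since $1+\tau\le1/(1-\tau)$, H\"older's inequality gives, for $\tau<1/2$,
\begin{equation}
\label{bonami}
\sum_T\tau^{|T|}\hat f(T)^2\le\big(\|f\|_1^2\big)^{1-2\tau}\big(\|f\|_2^2\big)^{2\tau}.
\end{equation}
The idea of applying this to the derivatives of a Boolean function comes from \cite{kkl,bks}.

\subsection{A design with a pilot and one batch}
Fix integers $\kappa\ge5$ and $K\ge1$.
\begin{description}
\item[Pilot] Test each component until it has shown at least $\kappa$ successes and $\kappa$ failures, or has been tested $K$ times. Let $G$ be the set of components with $\min\{a_i,b_i\}\ge\kappa$ in the resulting state.
\item[Batch] In that state, choose $k$ with $\sum_ik_i\le m$ which minimizes
\begin{equation*}
\Lambda(k)=\sum_{i\in G}t_iw_{\{i\}}=\sum_{i\in G}\frac{r_iv_ic_{\{i\}}^2}{r_i+k_i},
\end{equation*}
and make $k_i$ tests on each component $i$.
\end{description}
The function $\Lambda$ is separable and convex, so it is minimized by assigning the units greedily. This is a square root allocation of the same type as in \cite{btt}.

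\subsection{Optimality uniformly in the system}
\begin{theorem}
\label{th-coherent}
For every coherent system, all beta priors and every $m$, the Bayes risk $R$ of this design satisfies
\begin{equation*}
R\le(R_m^*)^{1-4/\kappa}+\frac{n\kappa}{K^2}.
\end{equation*}
The expected size of the pilot is at most $\sum_iE\big[\min\{K,\kappa/(p_i(1-p_i))\}\big]$.
\end{theorem}

The proof rests on the following two-sided comparison, where $\theta=4/\kappa$ and $\Lambda^*$ is the minimum of $\Lambda(k)$ subject to $\sum_ik_i\le m$.

\begin{lemma}
\label{lem-coherent}
Start from the state reached by the pilot. A fixed allocation $k$ has risk at most $4^{-\theta}\Lambda(k)^{1-\theta}+n\kappa/K^2$. Every design with at most $m$ tests has risk at least $(1-1/\kappa)^2\Lambda^*$.
\end{lemma}

\begin{proof}
For $z=1$, the inner sum in (\ref{exact}) is at most $\min\{1,\sum_{i\in S}t_i\}$. So the risk of $k$ is at most
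\begin{equation}
\label{split}
\sum_{i\notin G}\ \sum_{S\ni i}w_S+\sum_{i\in G}t_i\sum_{S:\,i\in S\subset G}w_S .
\end{equation}
If $i\notin G$, then $r_i\ge K$ and $\min\{a_i,b_i\}<\kappa$, so $v_i\le\kappa/K^2$. Since $\sum_{S\ni i}w_S=v_iE[(\partial_ih)^2]\le v_i$, the first term of (\ref{split}) is at most $n\kappa/K^2$.

For $i\in G$ and $\xi\in\{-1,1\}^G$, let $f_i(\xi)$ be the value of $\partial_ih$ at the point with coordinates $\mu_j+\sigma_j\xi_j$ for $j\in G$ and $\mu_j$ for $j\notin G$. This point lies in $[0,1]^n$. Hence $f_i\ge0$ and $\|f_i\|_1=c_{\{i\}}$. The coefficients of $f_i$ are $\hat f_i(T)=c_{T\cup\{i\}}\sigma_T$ for $T\subset G\setminus\{i\}$. For $j\in G$ we have
\begin{equation*}
\frac{v_j}{\sigma_j^2}\le\frac1{a_j}+\frac1{b_j}\le\frac2\kappa .
\end{equation*}
Thus (\ref{bonami}), with $\tau=2/\kappa$, gives
\begin{equation*}
\sum_{S:\,i\in S\subset G}w_S\le v_i\sum_T\tau^{|T|}\hat f_i(T)^2\le w_{\{i\}}^{1-\theta}\big(v_i\|f_i\|_2^2\big)^\theta .
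\end{equation*}
Moreover $v_i\le\sigma_i\le1/4$, so by (\ref{parseval})
\begin{equation*}
\sum_{i\in G}v_i\|f_i\|_2^2\le\sum_{S\ne\emptyset}|S|\,4^{1-|S|}c_S^2\sigma_S\le\frac14 .
\end{equation*}
By H\"older's inequality and $t_i\le1$, the second term of (\ref{split}) is at most $4^{-\theta}\Lambda(k)^{1-\theta}$. This proves the first assertion.

Now run any design with at most $m$ tests. For $i\in G$ let
\begin{equation*}
W_i=E\big[\sqrt{p_i(1-p_i)}\;\partial_ih(p_1,\dots,p_n)\mid\mathcal F'\big].
\end{equation*}
The derivative does not involve $p_i$. Conditional independence, Jensen's inequality and (\ref{rv}) therefore give $W_i^2\le(r_i+m_i)w_{\{i\}}'$. By the Cauchy--Schwarz inequality,
\begin{equation*}
E[w_{\{i\}}']\ge\frac{(E[W_i])^2}{r_i+E[m_i]}=\frac{c_{\{i\}}^2\big(E\sqrt{p_i(1-p_i)}\big)^2}{r_i+E[m_i]}.
\end{equation*}
Jensen's inequality also gives
\begin{align*}
\big(E\sqrt{p_i(1-p_i)}\big)^2&\ge\Big(E\Big[\frac1{p_i(1-p_i)}\Big]\Big)^{-1}=\frac{(a_i-1)(b_i-1)}{(r_i-1)(r_i-2)}\\
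&\ge(1-1/\kappa)^2(r_i+1)v_i .
\end{align*}
Put $k_i=\lfloor E[m_i]\rfloor$. Then $\sum_ik_i\le m$ and
\begin{equation*}
\frac{r_i+1}{r_i+E[m_i]}\ge\frac{r_i+1}{r_i+k_i+1}\ge t_i .
\end{equation*}
Hence the risk is at least $\sum_{i\in G}E[w_{\{i\}}']\ge(1-1/\kappa)^2\Lambda(k)\ge(1-1/\kappa)^2\Lambda^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-coherent}]
Follow the pilot by the optimal design for the prior, run on $m$ fresh tests. The overall risk is at most $R_m^*$, so the second assertion of the lemma gives $E[\Lambda^*]\le(1-1/\kappa)^{-2}R_m^*$. By the first assertion and Jensen's inequality,
\begin{equation*}
R\le4^{-\theta}(1-1/\kappa)^{-2}(R_m^*)^{1-\theta}+\frac{n\kappa}{K^2}.
\end{equation*}
The bound on $R$ follows because $(1-1/\kappa)^{-2}\le e^{2/(\kappa-1)}\le4^\theta$. Given $p_i$, the waiting time for $\kappa$ successes and $\kappa$ failures has mean at most $\kappa/p_i+\kappa/(1-p_i)$. This gives the bound on the pilot.
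\end{proof}

\begin{remark}
For $\varepsilon\le1/3$ and $\eta\le1$, take
\begin{equation*}
\kappa=\big\lceil4\eta^{-1}\log(1/\varepsilon)\big\rceil,\qquad K=\big\lceil\sqrt{n\kappa/(\eta\varepsilon)}\,\big\rceil .
\end{equation*}
Then $R\le e^{2\eta}\max\{R_m^*,\varepsilon\}$, as in Theorem \ref{th-main}. The expected size of the pilot is at most $2n\kappa(1+\log K)$ for uniform priors, and at most $2\kappa\sum_i(a_i+b_i)$ for priors with $a_i,b_i\ge2$. With uniform priors, the expected total number of tests is therefore $(1+o(1))m$ as soon as $m/n$ is large compared with $\kappa\log K$. This holds uniformly over all coherent systems.
\end{remark}

\section{Limits of designs with few stages}
\label{s4}
\subsection{A system built on a tree}
Take a complete binary tree of depth $D\ge2$. The edges at the root have depth $1$, and the terminal edges have depth $D$. Let $\ell$ be the least integer such that
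\begin{equation*}
\nu=(3/4)^\ell\le D^{-2}.
\end{equation*}
Each edge consists of $\ell$ components in series, all with uniform priors. The system works if all components on some path from the root to a leaf work. It is built by nested series and parallel connections, and $n=\ell(2^{D+1}-2)$. A similar tree separates adaptive from nonadaptive evaluation of Boolean functions in \cite{hklw}.

Let $P_e$ be the reliability of the edge $e$. For each of the $2^D$ paths $\pi$ put $P_\pi=\prod_{e\in\pi}P_e$, and let
\begin{equation*}
Z=\sum_\pi P_\pi,\qquad \Gamma=\sum_\pi E[P_\pi^2]=2^D3^{-\ell D}.
\end{equation*}
We have $(E[P_e])^2=\nu E[P_e^2]$, and $2^{l-1}$ paths differ from a given path in exactly its last $l$ edges. Hence
\begin{equation}
\label{offdiag}
\sum_{\pi\ne\pi'}E[P_\pi P_{\pi'}]=\Gamma\sum_{l=1}^D2^{l-1}\nu^l\le2\nu\Gamma .
\end{equation}
Since $\max_\pi P_\pi\le p\le Z$, we have
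\begin{equation*}
(Z-p)^2\le Z\big(Z-\max_\pi P_\pi\big)\le Z^2-\sum_\pi P_\pi^2 ,
\end{equation*}
and therefore
\begin{equation}
\label{close}
E[(Z-p)^2]\le2\nu\Gamma .
\end{equation}

\subsection{Lower bound on the number of stages}
\begin{theorem}
\label{th-stages}
Let $m=2\ell^2D^3$. There is an absolute constant $C$ such that, for all large $D$, the tree system has the following properties.
\begin{itemize}
\item[(i)] $R_m^*\le C\,\Gamma/D$.
\item[(ii)] Every design with $J$ stages and at most $2^{\lfloor D/J\rfloor}/(2J)$ tests has Bayes risk at least $\Gamma/4$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $K=\ell D^2$. For each component, consider the proportion of successes in its first $K$ tests, whether or not these tests are carried out. Substituting these proportions for the $p_i$ defines $\bar P_e$, $\bar P_\pi$ and $\bar Z$. Start at the root, test $K$ times each component of the two edges below the current vertex, and descend along an edge with the larger $\bar P_e$. This uses $m$ tests and produces a path $\pi^*$. We estimate $p$ by $\bar P_{\pi^*}$.

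The proportions are independent, with mean $1/2$ and second moment $\frac13(1+\frac1{2K})$. So $E[\bar P_\pi\bar P_{\pi'}]\le\gamma E[P_\pi P_{\pi'}]$ for all $\pi,\pi'$, where
\begin{equation*}
\gamma=\Big(1+\frac1{2K}\Big)^{\ell D}=1+O(1/D).
\end{equation*}
The conditional mean of $\bar Z$ given the reliabilities is $Z$. Hence
\begin{equation*}
E[(\bar Z-Z)^2]=E[\bar Z^2]-E[Z^2]\le(\gamma-1)E[Z^2]=O(\Gamma/D).
\end{equation*}
Write $e'$ for the sibling of an edge $e$. If $\pi\ne\pi^*$, then $\bar P_e\le\bar P_{e'}$ for some $e\in\pi$, and so
\begin{equation*}
\bar P_\pi^2\le\sum_{e\in\pi}\bar P_e\bar P_{e'}\prod_{f\in\pi,\,f\ne e}\bar P_f^2 .
\end{equation*}
The right side has mean at most $D\nu\gamma3^{-\ell D}$. With (\ref{offdiag}) for the cross terms,
\begin{equation*}
E[(\bar Z-\bar P_{\pi^*})^2]\le(D+2)\nu\gamma\,\Gamma=O(\Gamma/D).
\end{equation*}
These two estimates and (\ref{close}) prove (i).

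(ii) Let $\mathcal F$ be the history of the design, and call an edge tested if one of its components is tested. Let $N_\pi$ be the event that the terminal edge of $\pi$ is not tested. Condition on $\mathcal F$ and on all $P_e$ other than those of untested terminal edges. Then $Z$ is an affine function of independent variables which still have their prior laws. Since $\Var P_e=(1-\nu)E[P_e^2]$, we get
\begin{equation}
\label{planted}
E[\Var(Z\mid\mathcal F)]\ge(1-\nu)\sum_\pi E[P_\pi^2\mathbf 1_{N_\pi}]=(1-\nu)\,\Gamma\,Q(N_\pi).
\end{equation}
Here $Q$ is the law under which $\pi$ is a uniformly random path, the components on $\pi$ have reliabilities drawn from $\beta(3,1)$, and the others have uniform reliabilities.

To realize $Q$, give every component two lists of outcomes, an ordinary one generated with a uniform parameter and a marked one generated with a $\beta(3,1)$ parameter. Take all the lists, the path $\pi$ and the random numbers of the design to be independent. The design reads the marked lists on $\pi$ and the ordinary lists elsewhere.

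Put $s=\lfloor D/J\rfloor$, and let $M\le2^s/(2J)$ be the budget. For $1\le j\le J$, let $B_j$ be the event that an edge of $\pi$ of depth at least $js$ is tested during the first $j$ stages, and let $B_0=\emptyset$. Fix $j$ and consider an auxiliary run, with the same lists and random numbers, in which only the first $(j-1)s$ edges of $\pi$ show their marked lists. Given these edges, this run is independent of the rest of $\pi$. So each edge of depth at least $js$ which it tests lies on $\pi$ with conditional probability at most $2^{-s}$.

Outside $B_{j-1}$, the true and auxiliary runs see the same outcomes in the first $j-1$ stages, and therefore choose the same batch at stage $j$. It follows that $Q(B_j\setminus B_{j-1})\le M2^{-s}$, and hence $Q(B_J)\le JM2^{-s}\le1/2$. Since $Js\le D$, we obtain $Q(N_\pi)\ge1/2$. By (\ref{planted}), (\ref{close}) and the triangle inequality in $L^2$, the Bayes risk for $p$ is at least
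\begin{equation*}
\Gamma\Big(\sqrt{(1-\nu)/2}-\sqrt{2\nu}\Big)^2,
\end{equation*}
which exceeds $\Gamma/4$ for large $D$.
\end{proof}

\begin{remark}
Here $m=(\log n)^{3+o(1)}$, while a two-stage design needs at least $n^{1/2-o(1)}$ tests to come within a constant factor of $R_m^*$. Now take $\rho=1$ and $\varepsilon=\Gamma/D$, so that $L$ is of order $D\log D$. By (ii), a design with $mL^{O(1)}$ tests and risk $O(\max\{R_m^*,\varepsilon\})$ must have $\lfloor D/J\rfloor=O(\log D)$. Its number of stages is thus at least of order $L/\log^2L$. The bound $O(L\log L)$ of Theorem \ref{th-main} is therefore optimal up to a factor $\log^3L$.
\end{remark}

\begin{remark}
The myopic rule fails already for a parallel-series system. By (\ref{exact}), this rule tests a component which maximizes $w_{\{i\}}/(r_i+1)$. Connect in series one parallel subsystem of $D$ components with uniform priors, and $N=\lfloor(4/3)^D/D\rfloor$ single components with priors $\beta(1,4^{-D})$. Then $p=(1-F)W$, where $F$ is the failure probability of the subsystem, $W$ is the product of the other reliabilities, and $E[1-W]\le3^{-D}/D$. Make $D^2$ tests on each component of the subsystem, and estimate $p$ by the plug-in estimate of $1-F$. The moment computation in (i) gives $R^*_{D^3}=O(3^{-D}/D)$.

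Let $y$ be the current mean of $W$. While the subsystem is untested, each of its components has myopic index $y^24^{-D}/9$. An untested single component has index
\begin{equation*}
y^24^{-D}\,\frac{(1-2^{-D})^2}{(2+4^{-D})^2},
\end{equation*}
which is larger for $D\ge2$. So the myopic rule ignores the subsystem during its first $N$ tests. After these exponentially many tests its risk is still at least $E[W^2]\Var F=(1-o(1))3^{-D}$. The design of Subsection \ref{ss-design} reaches $O(3^{-D}/D)$ with $O(D^5)$ tests.
\end{remark}

\section{Conclusion}
Allocating tests by the inflated variance gives a polynomial time substitute for dynamic programming, for any system and any budget. The price is a factor of order $\log^2(1/\varepsilon)$ in the number of tests, independent of the size of the system, and the number of stages is nearly the least possible. For coherent systems with enough tests per component, a pilot and a single batch remove this factor. The numerical constants in Theorem \ref{th-main} have not been optimized and are too large to serve as practical sample sizes. We have not shown that the factor $\log^2(1/\varepsilon)$ is necessary, and we do not know whether a polynomial time design can replace it by a constant.

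\end{document}
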